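# Hidden Truncation and the Value of an Interface for Randomized Neural Networks in Unbounded Domains

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Domain-decomposed randomized neural networks are designed to treat unbounded domains without truncation, by letting one subnetwork cover the whole exterior. We ask how far out this subnetwork is effective and how much each interface gains. For tensor-product Gaussian features on $\mathbb R^d$ with weights uniform on $(-r,r)$, we prove that with high probability every combination of $N$ features dies out once all coordinates exceed a multiple of $1+N^{1/d}/r$, whatever its coefficients. We then find the exact convergence exponent for individual solutions whose tail beyond radius $R$ has size $R^{-\sigma}$. For potentials, the exponent is $\sigma/d$ for every fixed decomposition and $3K\sigma/(2d)$ for $K$ optimally tuned subnetworks. For waves, it is $2\sigma/(3d)$ for every fixed decomposition and $\sigma/d$ after optimal tuning, for every $K$. Explicit interfaces and weight scales attain the optimal exponents.

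## 1 Introduction

Solutions of exterior problems often decay only algebraically. Electrostatic potentials do so without oscillation, while scattered waves oscillate all the way to infinity. The accuracy of a numerical method then depends on how much of this tail its trial space can represent.

Classical methods either cut the domain at a finite radius or expand the solution in global functions of Hermite or Laguerre type [1]. A finite Hermite expansion also has a finite effective range, which is why its scaling matters [2].

Randomized neural networks (RaNNs) freeze their hidden parameters and solve a linear problem for the output layer [3, 4]. Wang, Dang, Wang and Guo [5] apply them to unbounded domains by coupling a near-field and a far-field subnetwork with different weight scales. They stress that the exterior is represented and not removed. Their far-field approximation theorem, however, moves the interface outward until both the target and its approximant are small beyond it. It gives no rate and does not measure what the second subnetwork contributes.

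Other analyses leave this question open as well. On bounded domains, Ming and Yu [6] prove spectral convergence for Fourier features, and Hu and Wu [7] treat interface problems. Mao, Shi and Zhou [8] work on $\mathbb R^d$, but with Gaussian-weighted norms and constrained coefficients. The lower bounds in [9, 10] concern the worst member of a class of targets and rest on the dimension of the trial space. Dimension is not the obstruction for a single potential: $N$ freely chosen Gaussians approximate $|x|^{-\alpha}$ on $|x|\ge1$ root-exponentially, with a sharp constant found by Darrow [11]. For one-dimensional exponential sums, the cost of random decay rates is studied in [12].

This paper determines the effect of the decomposition for the Gaussian features of [5]. It has three results.

- We prove a restricted-range inequality for the whole random span, and bound its effective polynomial degree at each radius (Theorem 3.2). No bound on the output coefficients is assumed.
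- We prove that the span nearly contains Hermite spaces at a whole range of scales (Theorem 3.4).
- We deduce that the best approximation error is $N^{-\gamma+o(1)}$, with $\gamma$ as in the table (Theorem 3.5). Here $R^{-\sigma}$ is the norm of the solution outside radius $R$.

| Far field | Fixed interfaces and scales | Best design with $K$ subnetworks |
|---|---|---|
| Potential | $\sigma/d$ | $3K\sigma/(2d)$ |
| Wave | $2\sigma/(3d)$ | $\sigma/d$ |

In particular, no fixed number of subnetworks converges spectrally, even for an analytic solution.

Several ingredients have precedents. Restricted-range inequalities are classical for weighted polynomials [13] and for Müntz spaces [14], which correspond to $d=1$ with a common center. Bounding coefficients through the distance from one random vector to the span of the others is standard in random matrix theory [15]. Grouping Gaussians by width to control cancellation also appears in [11]. Our upper bounds combine Hermite expansions of Gaussians, as in [16], with a small-ball argument in the manner of [17].

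Section 2 sets up the trial spaces and targets. Section 3 contains the theorems and their proofs. Section 4 gives two examples, and Section 5 discusses the scope of the results.

## 2 Domain-Decomposed RaNN Framework

### 2.1 Randomized Neural Trial Spaces

A subnetwork of width $N$ and scale $r>0$ is the space $V_N(r)=\operatorname{span}\{\phi_1,\dots,\phi_N\}$, where
$$\phi_k(x)=\exp\Big(-\sum_{j=1}^d w_{kj}^2(x_j-a_{kj})^2\Big),\qquad w_{kj}\sim U(-r,r),\quad a_{kj}\sim U(-1,1),$$
and all parameters are independent. These are the tensor-product Gaussian features of [5], with its second randomization strategy applied in each coordinate.

Throughout, $n=N^{1/d}\ge2$ and $\mathbf 1=(1,\dots,1)$. We write $\langle f\rangle_Q$ for the mean of $|f|$ over $Q$. The constants $c,C>0$ may change from line to line.

### 2.2 Near–Far Domain Decomposition

A *design* consists of deterministic radii $0=M_0<M_1<\dots<M_K=\infty$ and scales $r_1,\dots,r_K>0$. It is *fixed* if it does not depend on $N$. Its trial space $\mathcal V$ consists of the functions that agree on each shell $\Omega_l=\{M_{l-1}<|x|<M_l\}$ with an element of an independent copy of $V_N(r_l)$.

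Fix $2\le p<\infty$ and an integer $s\ge0$. The best approximation error in the broken Sobolev norm is
$$E=\inf_{v\in\mathcal V}\Big(\sum_{l=1}^K\|u-v\|_{W^{s,p}(\Omega_l)}^p\Big)^{1/p}.$$
Removing features can only increase $E$, so our lower bounds also cover subnetworks of unequal widths at most $N$.

### 2.3 Far-Field Profiles

**Assumption 2.1.** The real function $u\in C^\infty(\mathbb R^d)$ satisfies
$$u(x)=|x|^{-\alpha}\Big(\operatorname{Re}\big[Y(x/|x|)e^{\mathrm i\omega|x|}\big]+o(1)\Big),\qquad |x|\to\infty,$$
where $Y\not\equiv0$ is continuous and $\sigma:=\alpha-d/p>0$. In addition, one of the following holds.

- **(P)** $\omega=0$, $Y$ is real, and $|\partial^\nu u|\le C_\nu(1+|x|)^{-\alpha-|\nu|}$ for all $\nu$.
- **(W)** $\omega>0$, and $|\partial^\nu u|\le C_\nu(1+|x|)^{-\alpha}$ for all $\nu$.

In both cases $\|u\|_{W^{s,p}(|x|>R)}\le CR^{-\sigma}$.

## 3 Numerical Analysis

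We use three classical facts. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

First, if $P$ has $D$ variables and degree at most $m\ge1$, and $F\subset[-1,1]^D$ has positive measure, then
$$|P|_1\le (C_D/|F|)^m\sup_F|P|. \tag{3.1}$$
This combines the Remez inequality $\sup_{[-1,1]^D}|P|\le(4D2^D/|F|)^m\sup_F|P|$ of [18] with the expansion of $P$ in Chebyshev polynomials.

Second, for $P$ of degree at most $m\ge 1$ on $\mathbb R^d$,
$$\sup_{[-t,t]^d}|P|\le C(m/t)^{d/p}\|P\|_{L^p([-2t,2t]^d)}. \tag{3.2}$$
This follows by applying the trigonometric Nikolskii inequality [19] to $P(2t\cos\theta)\sin\theta$, one variable at a time.

Third, for $P$ in a $D$-dimensional space of polynomials and $t\in\mathbb R$, the sets $\{P>t\}$ have VC dimension at most $D+1$ [20]. By the $\epsilon$-net theorem [21], with probability at least $1-\delta$, a sample of $C_\epsilon(D+\log(1/\delta))$ independent points meets every such set of probability at least $\epsilon$.

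### 3.1 The Hidden Truncation Radius

Each feature decays, but a combination with large cancelling coefficients could be small near the origin and large far away. The next lemma limits this cancellation.

**Lemma 3.1 (Distance to a subspace).** *Let $Q=[t,t+h]^d$ with $t\ge2$ and $0<h\le t$. Let $\phi$ be a feature with a fixed center $a\in[-1,1]^d$ and weights $w_j=\bar w_j\zeta_j$, where the $\zeta_j$ are independent and uniform on $[1/2,1]$. Assume that $\Theta^{-1}\le\bar w_j^2th\le\Theta$ for all $j$, where $\Theta\ge2$. Let $m\in\mathbb N$, and let $W\subset L^1(Q)$ be a fixed subspace with $\dim W<m^d$. Then for $0<\delta'<1$, with probability at least $1-\delta'$,*
$$\inf_{g\in W}\langle\phi-g\rangle_Q\ge(m\Theta/\delta')^{-Cm}\phi(t\mathbf 1),\qquad C=C(d).$$

**Proof.** Use the coordinates $y_j=(x_j-a_j)^2-(t-a_j)^2$. On $Q$ we have $t\le dy_j/dx_j\le5t$, so the image of $Q$ contains $[0,th]^d$. Put $\tau=th/(m\Theta)$. For $\nu\in\{0,\dots,m-1\}^d$, let $\mathcal M_\nu f$ be the mean of $f$ with respect to $dy$ over $\tau\nu+[0,\tau]^d$. Then
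$$|\mathcal M_\nu f|\le(5m\Theta)^d\langle f\rangle_Q.$$
Since $\phi=\phi(t\mathbf 1)\exp(-\sum_j w_j^2y_j)$ and $\tau w_j^2\le1$,
$$\mathcal M_\nu\phi=z^\nu\mathcal M_0\phi,\qquad z_j=e^{-\tau w_j^2},\qquad \mathcal M_0\phi\ge e^{-d}\phi(t\mathbf 1).$$

As $\dim W<m^d$, there is a deterministic polynomial $P(z)=\sum p_\nu z^\nu$ with $|P|_1=1$ such that $\sum p_\nu\mathcal M_\nu$ annihilates $W$. Hence
$$\langle\phi-g\rangle_Q\ge(5em\Theta)^{-d}|P(z)|\,\phi(t\mathbf 1)\qquad\text{for all }g\in W.$$
The $z_j\in[0,1]$ are independent. Their densities are at most $2em\Theta^2$, because $1/(m\Theta^2)\le\tau\bar w_j^2\le1$. By (3.1),
$$\mathbb P\big(|P(z)|\le\eta\big)\le C_d(2em\Theta^2)^d\,\eta^{1/(dm)}.$$
Take $\eta=(m\Theta/\delta')^{-C'm}$ with $C'=C'(d)$ large. ∎

**Theorem 3.2 (Range and effective degree).** *Fix $\delta,\eta\in(0,1)$ and $L>3$. There are constants $A,c,C$, depending only on $d,\delta,\eta,L$, with the following property. Let $r>0$ and $R\ge2$, and put $T=rR/n$. Each assertion below holds with probability at least $1-\delta$, simultaneously for all $v\in V_N(r)$, where $S=\langle v\rangle_{[R,2R]^d}$.*

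*(i) If $T^2\ge A$, then $|v(x)|\le\eta\,e^{-c(rx_*/n)^2}S$ whenever $x_*:=\min_jx_j\ge3R$.*

*(ii) There is a polynomial $P$ of degree at most $CT^{-2}\log^2(2+1/T)$ with $|v-P|\le\eta S$ on $[3R,LR]^d$.*

*(iii) If $rR\le\sqrt{n\log n}$, there is a polynomial $P$ of degree at most $Cn\log n$ with $|v-P|\le\eta S$ on $[-LR,LR]^d$.*

The idea is to discard features in order of decreasing weight while moving outward. Among the roughly $2^{id}$ broadest features, cancellation costs a factor of about $\exp(Ci2^i)$. The narrowest of them decay like $\exp(-c4^iT^2)$, which outweighs this cost.

**Proof.** Write $v=\sum c_k\phi_k$ and $\ell=n/r$.

*Step 1: sorting the features.* Round $|w_{kj}|$ up to $\bar w_{kj}\in\{r,r/2,r/4,\dots\}$. Given all $\bar w_{kj}$ and all centers, the ratios $|w_{kj}|/\bar w_{kj}$ are independent and uniform on $[1/2,1]$. For $i\ge0$ let
$$I_i=\{k:\max_j\bar w_{kj}\le2^i/\ell\}.$$
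Its cardinality is binomial with mean at most $2^{id}$. For an integer $B\ge2$, consider the conditions
$$\#I_i\le(B2^i)^d,\qquad \bar w_{kj}\ge\frac{2^{-id}}{B\ell}\quad\text{for all }k\in I_i\text{ and all }j. \tag{3.3}$$
The first fails with probability at most $(B-1)^{-2}2^{-id}$, by Chebyshev's inequality. The second fails with probability at most $dB^{-1}2^{-i}$, by a union bound. Fix $B=B(d,\delta)$ so that (3.3) holds for all $i$ with probability at least $1-\delta/2$. This event depends only on the rounded weights.

*Step 2: bounding cancellation.* Let $i_0\ge0$ be a deterministic integer with
$$Z:=2^{i_0}T^2\ge A(1+i_0),$$
where $A\ge3$ is chosen in Step 3. For $i\ge i_0$ define
$$t_i=R\big(1+2^{-(i-i_0+1)/2}\big),\qquad Q_i=[t_i,t_{i-1}]^d,\qquad v_i=\sum_{k\in I_i}c_k\phi_k,$$
with $t_{i_0-1}=2R$. Thus $Q_i\subset[R,2R]^d$, and its side $h_i$ satisfies $\frac14 2^{-(i-i_0)/2}R\le h_i\le R$. Put $J_{i_0}=I_{i_0}$ and $J_i=I_i\setminus I_{i-1}$ for $i>i_0$.

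Condition on the rounded weights and the centers, and assume (3.3). For $k\in J_i$, condition also on all other features. Apply Lemma 3.1 on $Q_i$ to $\phi_k$ and the span of the other features in $I_i$, with
$$m=B2^i,\qquad\Theta=4^{(d+1)i+1}B^2Z,\qquad\delta'=2^{-i-2}m^{-d}\delta.$$
The hypotheses follow from (3.3) and $2^{-i_0}\le T^2\le Z$. The failure probabilities sum to at most $\delta/2$. So with probability at least $1-\delta$, (3.3) holds and, for all coefficients and all $i\ge i_0$,
$$\sum_{k\in J_i}|c_k|\phi_k(t_i\mathbf 1)\le e^{C2^i(1+i+\log Z)}\langle v_i\rangle_{Q_i}. \tag{3.4}$$
Here and in Step 3, the constants $c,C$ do not depend on $A$.

*Step 3: discarding narrow features.* We prove by downward induction that
$$\sum_{k\in J_i}|c_k|\phi_k(t_{i-1}\mathbf 1)\le2^{-i-1}\eta S \tag{3.5}$$
for all $i>i_0$, and also for $i=0$ if $i_0=0$. For large $i$ the set $J_i$ is empty.

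Let $i\ge i_0$, and suppose that (3.5) holds for all larger indices. Features decrease in each variable on $[1,\infty)^d$, so $|v-v_i|\le S$ on $Q_i$. Also $\langle v\rangle_{Q_i}\le(R/h_i)^dS$. Therefore (3.4) gives
$$\sum_{k\in J_i}|c_k|\phi_k(t_i\mathbf 1)\le e^{C2^i(1+i+\log Z)}S. \tag{3.6}$$
If $i>i_0$ or $i=i_0=0$, every $k\in J_i$ has $|w_k|\ge2^i/(2B\ell)$. Hence
$$\frac{\phi_k(t_{i-1}\mathbf 1)}{\phi_k(t_i\mathbf 1)}\le e^{-|w_k|^2t_ih_i}\le\exp\big(-c\,2^i\,2^{(i-i_0)/2}Z\big).$$
On the other hand,
$$1+i\le(1+i_0)(1+i-i_0)\le \frac2A\,2^{(i-i_0)/2}Z,\qquad \log Z\le \frac{\log A}{A}Z.$$
For large $A$, the left side of (3.5) is thus at most $e^{-c2^iA/2}S\le2^{-i-1}\eta S$. This closes the induction and fixes $A$.

*Step 4: proof of (i).* Take $i_0=0$. Summing (3.5) gives $\sum_k|c_k|\phi_k(2R\mathbf 1)\le\eta S$. Every feature has $|w_k|\ge1/(2B\ell)$. For $x_*\ge3R$ and $|a|\le1$ we have $(x_*-a)^2-(2R-a)^2\ge x_*^2/3$. Assertion (i) follows.

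*Step 5: proof of (ii).* We first record a Taylor estimate. Let $g=\sum c_k\phi_k$ involve only weights $|w_{kj}|\le w$, and let $P$ be its Taylor polynomial of degree $m$ at the origin. For real $x$, Cauchy's estimate for $z\mapsto g(zx)$ on $|z|=\rho\ge2$ gives
$$|g(x)-P(x)|\le\rho^{-m}e^{\rho^2w^2|x|^2}\sum|c_k|. \tag{3.7}$$

If $T^2\ge A$, take $P=0$ and use (i). Otherwise let $i_0$ be the least index allowed in Step 2. Then $i_0\ge1$ and $Z\le2Ai_0$, which implies $i_0\le C\log(2+1/T)$. Thus
$$\Lambda:=i_02^{i_0}\le CT^{-2}\log^2(2+1/T).$$
For $k\in I_{i_0}$ we have $|w_k|^2R^2\le d2^{i_0}Z\le C\Lambda$. So $\phi_k(t_{i_0}\mathbf 1)\ge e^{-C\Lambda}$, and (3.6) yields $\sum_{k\in I_{i_0}}|c_k|\le e^{C\Lambda}S$.

Apply (3.7) to $v_{i_0}$ with $\rho=2$ and $m$ a large multiple of $\Lambda$. This gives $|v_{i_0}-P|\le\eta S/2$ on $[3R,LR]^d$. By (3.5), also $|v-v_{i_0}|\le\eta S/2$ there.

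*Step 6: proof of (iii).* With probability at least $1-\delta/2$, all $\bar w_{kj}\ge\delta r/(2dN)$. Put $\rho=2\max\{1,1/(rR)\}$. Apply Lemma 3.1 on $[R,2R]^d$ to each feature and the span of the others, with
$$m=\lceil n\rceil,\qquad\Theta=(dN\rho/\delta)^2,\qquad\delta'=\delta/(2N).$$
Since $\phi_k(R\mathbf 1)\ge e^{-4dn\log n}$, with probability at least $1-\delta$ we obtain
$$\sum|c_k|\le e^{Cn\log n}\rho^{Cn}S.$$
We have $\rho rR\le2\sqrt{n\log n}$. By (3.7), the Taylor polynomial of degree $m'$ has error at most $\rho^{Cn-m'}e^{Cn\log n}S$ on $[-LR,LR]^d$. As $\rho\ge2$, it suffices to take $m'$ a large multiple of $n\log n$. ∎

By symmetry, the theorem holds in every orthant. It makes no claim of decay near the coordinate hyperplanes.

### 3.2 Lower Bounds on a Shell

Define
$$\mathcal E(R,R')=\inf_{v\in V_N(r)}\|u-v\|_{L^p(R<|x|<R')}.$$
Part (i) of the next lemma treats a scale that is too large for the shell, and part (ii) a scale that is too small.

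**Lemma 3.3 (Shells that one subnetwork cannot resolve).** *There are $A_0\ge2$ and $c>0$, depending only on $u,d,p,\delta$, such that for $r>0$ and $R\ge A_0$ each of the following holds with probability at least $1-\delta$.*

*(i) Under (P), if $R\ge A_0n/r$, then $\mathcal E(R,A_0R)\ge cR^{-\sigma}$.*

*(ii) Under (P), if $A_0rR\sqrt{n\log n}\le1$, then $\mathcal E(R,A_0Rn\log n)\ge cR^{-\sigma}$.*

*(iii) Under (W), if $R\ge A_0\min\{n\log n,\,T^{-2}\log^2(2+1/T)\}$ with $T=rR/n$, then $\mathcal E(R,A_0R)\ge cR^{-\sigma}$.*

**Proof.** The law of the features is invariant under coordinate reflections. We may therefore assume that $|Y|\ge c$ on a spherical cap $\Sigma$ whose points have all coordinates at least $1/\kappa$, for some $\kappa\ge1$. For $d=1$, take $\Sigma=\{1\}$. Put
$$D_R=\{t\theta:\theta\in\Sigma,\ 3\kappa R<t<4\kappa R\}\subset[3R,4\kappa R]^d.$$
Under (P), $\|u\|_{L^p(D_R)}\ge cR^{-\sigma}$ for large $R$.

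Let $E_v$ be the error of a given $v$ on the shell in question. For $A_0\ge2\sqrt d$, Hölder's inequality gives
$$\langle v\rangle_{[R,2R]^d}\le CR^{-d/p}(E_v+R^{-\sigma}). \tag{3.8}$$
In each part, $A_0$ is chosen last.

(i) Let $1\le\lambda\le A_0/(4\kappa)$. Theorem 3.2(i) and (3.8) give
$$c(\lambda R)^{-\sigma}\le\|u\|_{L^p(D_{\lambda R})}\le E_v+C\lambda^{d/p}e^{-c\lambda^2}(E_v+R^{-\sigma}).$$
Fixing $\lambda$ large proves the claim.

(ii) Let $4\kappa\le\lambda\le A_0/(2\sqrt d)$, and put $t=\lambda Rn\log n$ and $Q=[-2t,2t]^d$. Then $rt\le\sqrt{n\log n}$. By Theorem 3.2(iii) at radius $t$, there is a polynomial $P$ of degree at most $Cn\log n$ with $|v-P|\le t^{-d/p}\|v\|_{L^p(Q)}$ on $Q$. Hence (3.2) gives
$$\sup_{|x|\le t}|v(x)|\le C(\lambda R)^{-d/p}\|v\|_{L^p(Q)}.$$
For $X=\|v\|_{L^p(|x|<4\kappa R)}$, it follows that
$$X\le C\lambda^{-d/p}(X+E_v+R^{-\sigma}).$$
We also have $cR^{-\sigma}\le\|u\|_{L^p(D_R)}\le E_v+X$. For a large fixed $\lambda$, these two inequalities prove the claim.

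(iii) Along each ray of $D_R$,
$$u(t\theta)=t^{-\alpha}\big(|Y(\theta)|\cos(\omega t+\arg Y(\theta))+o(1)\big).$$
For large $R$, the ray contains at least $2c_1R$ disjoint periods, where $c_1>0$. A polynomial $P$ of degree at most $c_1R$ changes sign in at most half of them. In each remaining period, $|u-P|\ge cR^{-\alpha}$ on a third of its length. Integration in polar coordinates gives $\|u-P\|_{L^p(D_R)}\ge cR^{-\sigma}$.

If $rR>\sqrt{n\log n}$, then $T^{-2}\log^2(2+1/T)\le Cn\log n$. So in every case, part (ii) or (iii) of Theorem 3.2 with $L=4\kappa$ gives a polynomial of degree at most $C_\eta R/A_0$ with $|v-P|\le\eta\langle v\rangle_{[R,2R]^d}$ on $D_R$. If $A_0\ge C_\eta/c_1$, then (3.8) gives
$$cR^{-\sigma}\le E_v+C\eta(E_v+R^{-\sigma}),$$
with $c,C$ independent of $\eta$. Choose $\eta$ small and then $A_0$ large. ∎

### 3.3 Approximation Error

Let $\psi_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal Hermite functions. They satisfy $\mathcal H\psi_\nu=(2|\nu|+d)\psi_\nu$ for $\mathcal H=-\Delta+|y|^2$. Fix an integer $b_0$ with $2b_0>s+d/2$. Elliptic regularity for $\mathcal H$ and Sobolev embedding give
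$$\|f\|_{W^{s,p}(\mathbb R^d)}\le C\|\mathcal H^{b_0}f\|_{L^2}. \tag{3.9}$$

**Theorem 3.4 (Hermite spaces inside the random span).** *There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $0<\beta\le\min\{1,r\}$, and let $m$ be an integer with $1\le m\le c_0n\beta/r$. With probability at least $1-2e^{-m}$, for all Schwartz functions $F$ and all integers $b\ge b_0$,*
$$\inf_{v\in V_N(r)}\|F(\beta\,\cdot)-v\|_{W^{s,p}(\mathbb R^d)}\le C\beta^{-d/p}\Big(m^{b_0-b}\|\mathcal H^bF\|_{L^2}+\beta^{-d}e^{-m}\|F\|_{L^2}\Big),$$
*where $C=C(d,s,p)$. The factor $\beta^{-d}$ can be omitted if $F$ is even in each variable.*

**Proof.** *Step 1: expanding a feature.* In the variable $y=\beta x$, a feature equals $\prod_j\exp(-\lambda_j(y_j-\beta a_j)^2/2)$, where $\lambda_j=2w_j^2/\beta^2$. Put
$$q_j=\frac{1-\lambda_j}{1+\lambda_j},\qquad\xi_j=\frac{(1-q_j)\beta a_j}{\sqrt2}.$$
Integrate each factor against the generating function
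$$\sum_i\psi_i(y)\frac{z^i}{\sqrt{i!}}=\pi^{-1/4}e^{-y^2/2+\sqrt2yz-z^2/2}.$$
The Gaussian integral shows that a positive multiple of the feature is
$$\Psi=\sum_\mu\Gamma_\mu\psi_\mu,\qquad\Gamma_\mu=\prod_j\gamma_{\mu_j}(q_j,\xi_j),\qquad\text{where}\quad\sum_i\gamma_i(q,\xi)\frac{z^i}{\sqrt{i!}}=e^{qz^2/2+\xi z}.$$

Let $\eta=\eta(d)\le1/10$ be a constant fixed in Step 3. Set $\theta=(q/\eta^2,\ \xi/(\eta\beta))\in\mathbb R^{2d}$, and keep only the features with $\theta\in[-1,1]^{2d}$. For these, Cauchy's estimate on $|z|=\sqrt i/\eta$ gives $|\gamma_i|\le\eta^ie^{i/2+\sqrt i}$. Therefore
$$|\Gamma_\mu(\theta)|\le(5\eta)^{|\mu|}. \tag{3.10}$$

*Step 2: a norming set.* Every point of $[-1,1]^{2d}$ corresponds to parameters with $|w_j|<\beta\le r$ and $|a_j|<1$. By the change of variables, the density of $\theta$ on this cube is comparable to $(\eta^3\beta/r)^d$, with constants depending only on $d$. The number of kept features is thus binomial with mean at least $c(\eta^3/c_0)^dm^d$. Given their indices, their parameters $\theta_k$ are independent with density at least $c(d)$ on the cube.

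Let $\mathcal P=\operatorname{span}\{\Gamma_\mu:|\mu|\le2m\}$. Its elements are polynomials in $\theta$ of degree at most $2m$. Although $\theta$ has $2d$ components, $\dim\mathcal P\le(3m)^d$.

By (3.1), there is $C_1=C_1(d)$, independent of $\eta$, such that for $P\in\mathcal P$ with $|P|_1=1$ the set $\{|P|\le C_1^{-m}\}$ has measure at most $1$ in the cube. So one of the sets $\{\pm P>C_1^{-m}\}$ has measure at least $1$ there.

By the $\epsilon$-net theorem, $Cm^d$ kept features meet all such sets with probability at least $1-e^{-m}$. By Chernoff's bound, that many features are kept with probability at least $1-e^{-m}$, provided $c_0$ is small in terms of $d$ and $\eta$. On the resulting event,
$$|P|_1\le C_1^m\max_k|P(\theta_k)|\qquad\text{for all }P\in\mathcal P. \tag{3.11}$$

*Step 3: reproducing Hermite functions.* Let $|\nu|\le m$, and let $\nu$ have $d_\nu$ odd entries. The monomial $\prod_jq_j^{\lfloor\nu_j/2\rfloor}\xi_j^{\nu_j\bmod2}$ occurs in $\Gamma_\nu$ and in no other $\Gamma_\mu$. In the variable $\theta$ its coefficient is
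$$\eta^{|\nu|}\beta^{d_\nu}\prod_j\frac{\sqrt{\nu_j!}}{2^{\lfloor\nu_j/2\rfloor}\lfloor\nu_j/2\rfloor!}\ge(\eta/2)^m\beta^{d_\nu}.$$
For $P=\sum f_\mu\Gamma_\mu\in\mathcal P$, (3.11) therefore gives $|f_\nu|\le\beta^{-d_\nu}(2C_1/\eta)^m\max_k|P(\theta_k)|$. By the Hahn–Banach theorem, there are numbers $c_k$ with
$$\sum_k|c_k|\le\beta^{-d_\nu}(2C_1/\eta)^m,\qquad\sum_kc_k\Gamma_\mu(\theta_k)=\delta_{\mu\nu}\quad(|\mu|\le2m).$$
Using (3.9) and (3.10),
$$\Big\|\psi_\nu-\sum_kc_k\Psi_k\Big\|_{W^{s,p}}\le C\sum_k|c_k|\sum_{|\mu|>2m}(5\eta)^{|\mu|}|\mu|^{b_0}\le C(6\eta)^{2m}\sum_k|c_k|\le C\beta^{-d_\nu}(72C_1\eta)^m.$$
Fix $\eta$ so that $72C_1\eta\le e^{-2}$.

By (3.9), truncating the Hermite series of $F$ at degree $m$ costs at most $Cm^{b_0-b}\|\mathcal H^bF\|_{L^2}$. Replacing each remaining $\psi_\nu$ by its approximant costs at most $C\beta^{-d}(m+1)^de^{-2m}\|F\|_{L^2}$. If $F$ is even in each variable, only indices with $d_\nu=0$ occur. Returning to the variable $x$ multiplies the norm by at most $\beta^{-d/p}$. ∎

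### 3.4 Sharp Convergence Rates

**Theorem 3.5 (Convergence exponents).** *Let $u$ satisfy Assumption 2.1. Fix $K\ge1$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/3)$. For all large $N$, each inequality below holds with probability at least $1-\delta$. The constants do not depend on $N$, and in (b) and (d) they do not depend on the design.*

*(a) Under (P), every fixed design satisfies*
$$c\,n^{-\sigma}\le E\le C(n/\log n)^{-\sigma}.$$
*The logarithm can be omitted if $u$ is even in each variable.*

*(b) Under (P), every design satisfies*
$$E\ge c\,(n^3\log n)^{-K\sigma/2}.$$
*With $G=n^{3/2-2\varepsilon}$, the design $M_l=G^l$ $(1\le l<K)$, $r_l=n^{-1/2+\varepsilon}G^{1-l}$ satisfies*
$$E\le Cn^{-(3/2-2\varepsilon)K\sigma}.$$

*(c) Under (W), every fixed design satisfies*
$$c\,(n\log n)^{-2\sigma/3}\le E\le Cn^{-(2/3-2\varepsilon)\sigma}.$$

*(d) Under (W), every design satisfies $E\ge c\,(n\log n)^{-\sigma}$. If all $r_l=n^{-1/2+\varepsilon}$, then $E\le Cn^{-(1-2\varepsilon)\sigma}$.*

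**Proof.** *Lower bounds in (a) and (c).* Apply Lemma 3.3 to the outermost subnetwork. For (a), use part (i) with $R=A_0n/r_K$. For (c), use part (iii) with $R$ a large multiple of $(n\log n)^{2/3}$. In both cases $R\ge\max\{A_0,M_{K-1}\}$ for large $N$.

*Lower bound in (b).* Put $G_0=A_0^3n^{3/2}\sqrt{\log n}$, and take any $r>0$ and $R\ge A_0$. If $A_0rR\sqrt{n\log n}\le1$, Lemma 3.3(ii) applies at radius $R$. Otherwise $G_0R/A_0\ge A_0n/r$, and Lemma 3.3(i) applies at radius $G_0R/A_0$. So for every scale $r$, with probability at least $1-\delta$,
$$\mathcal E(R,G_0R)\ge c\,(G_0R)^{-\sigma}. \tag{3.12}$$
A design has only $K-1$ interfaces. One of the $K$ shells $\{A_0G_0^{l-1}<|x|<A_0G_0^l\}$, $1\le l\le K$, therefore lies in a single subdomain. Applying (3.12) there gives $E\ge cG_0^{-K\sigma}$.

*Lower bound in (d).* One of the shells $\{A_0^ln\log n<|x|<A_0^{l+1}n\log n\}$, $1\le l\le K$, lies in a single subdomain. Apply Lemma 3.3(iii) to it.

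*A dyadic estimate under (P).* Let $\chi$ be smooth and radial, with $\chi=1$ for $|x|\le1$ and $\chi=0$ for $|x|\ge2$. Put
$$u_0=\chi u,\qquad u_i=\big(\chi(2^{-i}\cdot)-\chi(2^{1-i}\cdot)\big)u\quad(i\ge1).$$
Then $\|u-\sum_{i\le I}u_i\|_{W^{s,p}}\le C2^{-I\sigma}$. The functions $U_i=2^{i\alpha}u_i(2^i\cdot)$ are supported in $|x|\le2$, and their derivatives of each order are bounded uniformly in $i$.

For a subnetwork of scale $r$, set
$$\vartheta_i=\min\{1,r2^i\},\qquad\beta_i=2^{-i}\vartheta_i,\qquad m_i=\Big\lfloor\frac{c_0n}{\max\{1,r2^i\}}\Big\rfloor.$$
With $F=U_i(\cdot/\vartheta_i)$, we have $u_i=2^{-i\alpha}F(\beta_i\cdot)$ and $\|\mathcal H^bF\|_{L^2}\le C_b\vartheta_i^{d/2-2b}$. If $m_i\ge1$, Theorem 3.4 and $p\ge2$ give, with probability at least $1-2e^{-m_i}$,
$$\inf_{v\in V_N(r)}\|u_i-v\|_{W^{s,p}(\mathbb R^d)}\le C_b2^{-i\sigma}\Big(m_i^{b_0}(\vartheta_i^2m_i)^{-b}+\beta_i^{-d}e^{-m_i}\Big). \tag{3.13}$$
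The factor $\beta_i^{-d}$ is absent when $u$ is even in each variable.

*Upper bound in (a).* Fix $r=r_l$, so that $\vartheta_i\ge c$. Let $m_*$ be a large constant in the even case, and $m_*=2d\log n$ in general. Let $I$ be the largest index with $m_I\ge m_*$. Then
$$cn/m_*\le2^I\le Cn,\qquad m_i\ge\max\{m_*,\ cm_*2^{I-i}\}\quad(i\le I).$$
Hence (3.13) holds for all $i\le I$ with probability at least $1-\delta/K$. In the general case $\beta_i^{-d}\le Cn^d\le Ce^{m_i/2}$. So in both cases the right side of (3.13) is at most $C2^{-i\sigma}2^{-(I-i)(b-b_0)}$.

For $b>b_0+\sigma$, these terms sum to at most $C2^{-I\sigma}$. Each subnetwork thus approximates $u$ on all of $\mathbb R^d$ with error at most $C(n/m_*)^{-\sigma}$.

*Upper bound in (b).* Discard the $u_i$ with $2^i>2G^K$, at a cost $CG^{-K\sigma}$. Of the remaining pieces, only those with $G^{l-1}/2\le2^i\le2G^l$ can be nonzero on $\Omega_l$. For these,
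$$\tfrac12n^{-1/2+\varepsilon}\le r_l2^i\le2n^{1-\varepsilon}.$$
Therefore $cn^\varepsilon\le\vartheta_i^2m_i\le m_i\le n$ and $\beta_i^{-1}\le Cn^{2K}$. There are $O(\log n)$ such pieces. The total failure probability in (3.13) tends to zero, and for large $b$ the total error is $O(G^{-K\sigma})$.

*Upper bounds in (c) and (d).* For $\beta\le1$, put $F(y)=\chi(\beta y)u(y/\beta)$. Then $F(\beta x)=\chi(\beta^2x)u(x)$, so $\|u-F(\beta\cdot)\|_{W^{s,p}}\le C\beta^{2\sigma}$. The function $F$ is supported in $|y|\le2/\beta$ and satisfies $|\partial^\nu F|\le C_\nu\beta^{-|\nu|}$. Hence $\|\mathcal H^bF\|_{L^2}\le C_b\beta^{-2b-d/2}$.

Take $\beta=n^{-1/3+\varepsilon}$ in (c) and $\beta=n^{-1/2+\varepsilon}$ in (d), with $m=\lfloor c_0n\beta/r_l\rfloor$. For large $N$ we have $\beta\le r_l$ and $cn^\varepsilon\le\beta^2m\le m\le n$. For large $b$, Theorem 3.4 shows that each subnetwork approximates $F(\beta\cdot)$ with error $O(\beta^{2\sigma})$, with probability tending to one. ∎

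**Remark 3.6.** The interfaces must move with $N$ to be useful. If they stay fixed and only the scales are tuned, (3.12) applied to the outermost subnetwork limits the exponent for potentials to $3\sigma/(2d)$, its value for $K=1$.

The least-squares solution of an elliptic problem attains the same rates. Let $p=s=2$ and $f=(1-\Delta)u$. Define
$$\mathcal J(v)=\min_{z\in H^2(\mathbb R^d)}\|v-z\|^2_{H^2_{\rm br}},\qquad\mathcal L(v)=\sum_l\|(1-\Delta)v-f\|^2_{L^2(\Omega_l)}+\mathcal J(v),$$
where $H^2_{\rm br}$ denotes the broken norm. The functional $\mathcal J$ depends only on the jumps of $v$ and of its normal derivative. It is the quotient-norm form of the $H^{3/2}\times H^{1/2}$ interface penalty in [5].

**Corollary 3.7 (Least-squares error).** *For $p=s=2$, Theorem 3.5 remains true with $E$ replaced by $\|u-u_N\|_{H^2_{\rm br}}$, where $u_N$ minimizes $\mathcal L$ over $\mathcal V$.*

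**Proof.** Put $g=v-u$, so that $\mathcal J(g)=\mathcal J(v)$. Clearly $\mathcal L(v)\le C\|g\|^2_{H^2_{\rm br}}$. If $z$ attains $\mathcal J(g)$, Plancherel's theorem gives
$$\|g\|_{H^2_{\rm br}}\le\|g-z\|_{H^2_{\rm br}}+C\|(1-\Delta)z\|_{L^2}\le C\mathcal L(v)^{1/2}.$$
The constants depend only on $d$. Hence $E\le\|u-u_N\|_{H^2_{\rm br}}\le CE$ for every design. ∎

## 4 Examples

The following rates are consequences of Theorem 3.5, not numerical measurements. We take $d=3$ and $p=6$, the Sobolev exponent of the Dirichlet energy. Both examples have $\alpha=1$ and $\sigma=1/2$.

**Example 4.1.** The potential $u=(1+|x|^2)^{-1/2}$ solves $-\Delta u=3(1+|x|^2)^{-5/2}$. It is analytic, yet every fixed design has error of exact order $N^{-1/6}$. The best design with $K$ subnetworks has error $N^{-K/4+o(1)}$. For $K=2$, the rate $N^{-1/2+o(1)}$ is attained, up to factors $N^{o(1)}$ in the parameters, by
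$$r_1=N^{-1/6},\qquad M_1=N^{1/2},\qquad r_2=N^{-2/3}.$$

**Example 4.2.** The spherical wave $u=\sin|x|/|x|$ solves $\Delta u+u=0$. Every fixed design has error $N^{-1/9+o(1)}$. A single network with $r=N^{-1/6+o(1)}$ attains $N^{-1/6+o(1)}$, and no fixed number of spherical interfaces improves this exponent.

## 5 Summary

A Gaussian far-field subnetwork is defined on the whole exterior, but away from the coordinate hyperplanes it acts as a truncation at distance of order $N^{1/d}/r$. For a potential, a well-scaled subnetwork resolves a shell whose radii have ratio $N^{3/(2d)+o(1)}$, and no scale resolves a wider one. Consequently $K$ subnetworks multiply the optimal exponent by exactly $K$. For waves, interfaces leave it unchanged.

The lower bounds hold for every way of computing the output layer, including collocation and Petrov–Galerkin methods. They use only large $|x|$, so they also hold outside any bounded obstacle. They do not conflict with the Gaussian experiments in [5], whose solutions decay at least exponentially.

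The upper bounds allow large coefficients and assume exact arithmetic and exact integration. We have not treated their realization by finitely many collocation points, designs chosen after seeing the features, or the $\tanh$ features also used in [5]. Except for even potentials with a fixed design, the upper and lower bounds match in the exponent but not in lower-order factors.
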